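# Optimal Interval Regret Beyond Full Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bandit feedback it is in general impossible to be near-optimal on every time interval. We determine what can be guaranteed instead. We give a reduction that turns a low-regret bandit algorithm into one with a regret bound on *every* interval, and we prove that the resulting bounds are optimal up to logarithmic factors. Then, for every problem with finitely many decisions and strategies, and for general feedback, we characterize the attainable bounds by a condition on a single round.

## 1 Introduction

A seller learns only whether the posted price was accepted. A router measures the delay only on the path it used. To notice that the world has changed, such learners must keep trying options that looked bad a moment ago. They pay for these trials even when nothing changes.

Daniely, Gonen and Shalev-Shwartz [6] showed that this difficulty is absent under full information. Their reduction converts any algorithm with regret $CT^\alpha$, $\alpha\ge 1/2$, into a *strongly adaptive* one, with regret $\tilde O(C|I|^\alpha)$ on every interval $I$. They also showed that this fails for two-armed bandits, where overall regret $k$ forces linear regret on some interval of length $\Omega(T/k)$. They left open which weaker guarantees are possible.

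We answer this question for guarantees that depend on the length of the interval. Our first result is a black-box reduction for bandit feedback. It keeps the overall regret at $\tilde O(CT^\alpha)$, and on every interval it has regret
$$\tilde O\Big(CT^\alpha\,(|I|/T)^{2-1/\alpha}\Big).$$
In the full-information bound, the last exponent is $\alpha$. The exponent $2-1/\alpha$ is optimal for every $\alpha\in[1/2,1)$, and so is the entire tradeoff obtained by allowing a larger overall regret.

A particular problem may allow more than a general reduction can promise. Our second result characterizes, problem by problem, which interval bounds are attainable. It applies even when the learner does not observe its own loss.

### 1.1 Problem setting

#### Online Learning with General Feedback

A *learning problem* consists of a decision set $D$, a context set $\mathcal C$, a family $\mathcal L$ of losses $\ell:D\to[0,1]$, a set $\mathcal W$ of strategies $w:\mathcal C\to D$, and a feedback rule $\Phi$. The horizon $T\ge2$ is known, and we write $K=\lfloor\log_2T\rfloor+1$.

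In round $t$ the environment, which sees the entire past, chooses $c_t\in\mathcal C$ and $\ell_t\in\mathcal L$. The learner sees $c_t$, draws $x_t\in D$, and receives a signal $\sigma_t\sim\Phi(\cdot\mid x_t,\ell_t)$. An *algorithm* maps the current context, together with its earlier contexts, decisions and signals, to a distribution on $D$. An environment is *oblivious* if it fixes all $(c_t,\ell_t)$ in advance.

The problem has *bandit feedback* if $(x_t,\sigma_t)$ determines a number $y_t\in[0,1]$ with conditional mean $\ell_t(x_t)$. The basic case is $\sigma_t=y_t=\ell_t(x_t)$. Noise and side observations are allowed.

#### Interval Regret

For an interval $I\subseteq[T]$ and an algorithm $\mathcal A$, let
$$r(I,w)=\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(w(c_t))\big),\qquad R_{\mathcal A}(I)=\sup_{w\in\mathcal W}\mathbb E\,r(I,w).$$
Let $S_{\mathcal A}(\tau)$ be the supremum of $R_{\mathcal A}(I)$ over oblivious environments and intervals of length at most $\tau$.

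### 1.2 Our Results

#### A meta-algorithm for bandit feedback

Fix a problem with bandit feedback, $C\ge1$ and $\alpha\in[1/2,1)$. The black box is a family of algorithms $\mathcal B_n$, $n\le T$. We assume that for every $w\in\mathcal W$ and every environment that ends the game after at most $n$ rounds,
$$\mathbb E\,[\text{regret of }\mathcal B_n\text{ against }w]\le Cn^\alpha. \tag{1}$$
If $\mathcal L$ contains a constant function, this is the usual pseudo-regret bound for horizon $n$, because a shorter game can be padded. For $n>T$ put $\mathcal B_n=\mathcal B_T$.

Our meta-algorithm, LADDER, has one parameter $\rho\in(0,1]$, which is roughly the regret per round that it spends on watching for changes. Define
$$\varphi_\rho(\tau)=\min\big\{1,\;C^{1/\alpha}(\rho\tau)^{1-1/\alpha}\big\},\qquad F_\rho(\tau)=\tau\,\big(\rho+\varphi_\rho(\tau)\big).$$

**Theorem 1.** *Assume (1).*

1. *For every environment and every interval $I\subseteq[T]$,*
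$$R_{\rm LADDER}(I)\le 12K^2F_\rho(|I|).$$
2. *For $\rho=\min\{1,CT^{\alpha-1}\}$ this gives $R_{\rm LADDER}(I)\le 24K^2\,CT^\alpha(|I|/T)^{2-1/\alpha}$.*
3. *LADDER stores at most $K^2$ copies of the black box. Apart from restarts, a round takes at most one prediction and one update of a single copy, and $O(K)$ further operations.*

There is no assumption on the size or structure of $D$, $\mathcal L$ or $\mathcal W$. In particular, a bandit regret bound $CT^\alpha$ for the whole horizon can always be made to hold on every interval, up to a factor $O(\log^2T)$. Here are two examples.

- **Lipschitz bandits on $[0,1]$.** Here $\alpha=2/3$, and we get regret $\tilde O(T^{1/6}\sqrt{|I|})$. This is nontrivial from length about $T^{1/3}$. Running EXP3.S [3] on the usual grid gives $\tilde O(T^{2/3})$, which says nothing below length $T^{2/3}$.
- **Bandit convex optimization in $\mathbb R^d$.** The polynomial-time algorithm of [5] has regret $\mathrm{poly}(d,\log n)\sqrt n$. We get regret $\mathrm{poly}(d,\log T)\sqrt T$ on every interval in polynomial time.

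#### Optimality

For every $\alpha$, and every $C$ up to a constant factor, Section 3 gives a problem on which *each* algorithm $\mathcal A$ satisfies $S_{\mathcal A}(\tau)=\Omega(F_\rho(\tau))$ for all $\tau$ at once, with $\rho=S_{\mathcal A}(T)/T$. On these problems every algorithm is matched by LADDER at all lengths, up to a factor $O(\log^2T)$.

#### The attainable bounds for each problem

In Section 4 we take $D$ and $\mathcal W$ finite and drop the assumption of bandit feedback. Theorem 3 characterizes the functions $R(\tau)\ge\sqrt\tau$ for which regret $R(|I|)$ on all intervals is attainable with high probability. The gap between its two directions is $O(\log(|\mathcal W|T))$.

Theorem 4 treats bandit problems in which every decision is a comparator. There the optimal bounds form a one-parameter family: once the overall regret is fixed, different interval lengths do not compete with each other, up to logarithmic factors and an additive $\sqrt\tau$.

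### 1.3 Related Work

Regret on intervals was studied by Hazan and Seshadhri [12], and is related to tracking [13] and to time selection functions [4]. The logarithmic factor in [6] was improved in [15]. Lu et al. [21] recover strong adaptivity for bandits by allowing extra queries.

With one query, the adversarial results we know concern particular problems or need structure in the base algorithm. They include finitely many arms [3], linear bandits on certain domains [22], and convex bandits [20]. The $\sqrt T$-type bound of [20] for general convex losses is not polynomial-time. The black-box reduction of [23] concerns dynamic regret in stochastic environments. Zhang [24] obtains near-optimal switching regret for finitely many arms without knowing the number of switches. That result controls a sum over intervals and does not bound each interval separately.

LADDER combines bandit algorithms, as in [1], and uses two known devices. The bonus in its master comes from EXP3.P [3], and related biases were used for combining algorithms in [8, 22]. Keeping one copy for each dyadic range of the selection probability, and thinning its feedback to a constant rate, is the STABILISE procedure of Jin et al. [14]. What we add is a restart schedule that lets the bonus pay for each copy round by round, and a cap on accuracy for each time scale.

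Restricted to one interval length, the condition in Section 4 bounds the convexified decision-estimation coefficient [9, 10]. The sufficiency proof adapts exploration by optimization [18, 19] and its high-probability form [10] to many learning rates at once. The lower bound of [10] is localized and requires observed losses. That of [17] allows hidden losses, but determines only the exponent of the standard regret of a fixed game. Our converse concerns interval regret and loses only an absolute constant. Stopping times appear in related lower bounds in [11, 17].

## 2 Reducing Interval Regret to Standard Regret

As in [6], we use one learner for each scale $k\in\{0,\dots,K-1\}$. It is restarted at the beginning of every *window* of that scale, $\{(i-1)2^k+1,\dots,i2^k\}$. A master chooses which scale to follow.

With bandit feedback, a scale that is rarely followed gets little data and so learns poorly. We let it learn poorly, at a rate for which the master compensates. If $\rho>1/(2K)$ then part 1 of Theorem 1 holds for any algorithm, so assume $\rho\le1/(2K)$.

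**The master.** The distribution $p_1$ over scales is uniform. After following scale $k_t\sim p_t$ and observing $y_t$, the master sets
$$z_t(k)=\frac{y_t\mathbf 1[k_t=k]-\rho}{p_t(k)},\qquad p_{t+1}(k)=(1-K\rho^2)\frac{p_t(k)e^{-\rho z_t(k)}}{\sum_{k'}p_t(k')e^{-\rho z_t(k')}}+\rho^2. \tag{2}$$
Thus scale $k$ receives a bonus of $\rho/p_t(k)$ in every round.

**The ladders.** Scale $k$ has levels $0,\dots,h_k$, where $h_k=\lfloor\log_2(1/\varphi_\rho(2^k))\rfloor$. Level $0$ plays a fixed decision. For $j\ge1$ let
$$n_j=\big\lceil (C2^j)^{1/(1-\alpha)}\big\rceil,\qquad \lambda_j=\rho\,2^{j-1}.$$
Level $j$ holds a copy of $\mathcal B_{n_j}$, which is restarted whenever it has been trained on $n_j$ rounds. Since $Cn_j^\alpha\le2^{-j}n_j$, its regret per training round is about $2^{-j}$.

The *active level* $j_t(k)$ is the largest $j\in\{1,\dots,h_k\}$ with $\lambda_j\le p_t(k)$, or $0$ if there is none. If $j=j_t(k)<h_k$, then $p_t(k)<\lambda_{j+1}=\rho2^j$. Hence in all cases
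$$2^{-j_t(k)}\le 2^{-h_k}+\rho/p_t(k). \tag{3}$$

> **Algorithm 1: LADDER.** For $t=1,\dots,T$:
>
> 1. For each scale whose window begins at $t$, restart all its copies.
> 2. Draw $k_t\sim p_t$ and let $j=j_t(k_t)$.
> 3. If $j\ge1$, declare $t$ a *training round* with probability $\lambda_j/p_t(k_t)$.
> 4. Draw $x_t$ from the distribution that level $j$ of scale $k_t$ proposes for $c_t$. Observe $\sigma_t$.
> 5. In a training round, append $(c_t,x_t,\sigma_t)$ to the history of this copy. Restart the copy if its history now has length $n_j$.
> 6. Update the master by (2).

### 2.1 Proof Sketch of Theorem 1

The complete proof is in Appendix A. Let $L_t(k)$ be the mean of $\ell_t$ under the distribution proposed at time $t$ by the active level of scale $k$. First, the master competes with each scale even after the bonus is subtracted from that scale's loss.

**Lemma 1.** *For every scale $k$ and interval $I$,*
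$$\mathbb E\sum_{t\in I}\Big(\ell_t(x_t)-L_t(k)+\frac{\rho}{p_t(k)}\Big)\le5K\rho|I|+\frac{2\ln(1/\rho)}{\rho}.$$

Second, a ladder loses $2^{-j}$ for each round spent at level $j$, plus a one-time charge for each level.

**Lemma 2.** *For every window $J\subseteq[T]$ of scale $k$ and every $w\in\mathcal W$,*
$$\mathbb E\sum_{t\in J}\big(L_t(k)-\ell_t(w(c_t))\big)\le\mathbb E\sum_{t\in J}2^{-j_t(k)}+\frac2\rho\sum_{j=1}^{h_k}4^{-j}n_j.$$

When we add the two bounds, (3) cancels all dependence on $p_t$. The height $h_k$ balances the remaining term $2^{-h_k}|J|$ against the one-time charges. Finally, every interval is a union of at most $2K$ windows.

## 3 The Reduction Is Optimal

Let $(D,\mathrm{dist})$ be a metric space. In the *Lipschitz bandit* problem there is no context, $\mathcal W=D$, and $\mathcal L$ is the set of all $1$-Lipschitz functions $D\to[0,1]$. The learner observes $\ell_t(x_t)$ exactly. Let $\mathrm{Pack}(\epsilon)$ be the largest size of a set with pairwise distances at least $\epsilon$.

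**Theorem 2.** *Let $N\ge1$ and $d\ge0$ be real, and suppose that $\mathrm{Pack}(\epsilon)\ge\max\{2,N\epsilon^{-d}\}$ for all $\epsilon\in(0,1]$. Let $\mathcal A$ be any algorithm and put $\rho=S_{\mathcal A}(T)/T$. Then for all $\tau\le T$,*
$$S_{\mathcal A}(\tau)\ge10^{-6}\,\tau\Big(\rho+\min\Big\{1,\Big(\frac N{\rho\tau}\Big)^{1/(d+1)}\Big\}\Big).$$

To compare this with Theorem 1, suppose also that $\mathrm{Pack}(\epsilon)=O(N\epsilon^{-d})$. The INF algorithm [2] has pseudo-regret $O(\sqrt{mn})$ for $m$ arms and $n$ rounds. Run it on a maximal $\epsilon$-separated set, with $\epsilon=\min\{1,(N/n)^{1/(d+2)}\}$. This gives (1) with
$$\alpha=\frac{d+1}{d+2},\qquad C=\Theta\big(N^{1/(d+2)}\big).$$
For these values the lower bound is $\Omega(F_\rho(\tau))$.

Such spaces exist for every real $d\ge0$ and integer $N\ge2$. For $d=0$ take $N$ points at mutual distance $1$, which is the $N$-armed bandit. For $d>0$ take the positive integers with $\mathrm{dist}(i,j)=\min\{1,(N/i)^{1/d}\}$ for $i<j$. Then $\mathrm{Pack}(\epsilon)=\lfloor N\epsilon^{-d}\rfloor+1$. So every $\alpha\in[1/2,1)$ occurs. The cubes $[0,1]^d$ are covered as well.

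The proof hides a bump, as in [16], at a place and time that the algorithm cannot afford to inspect. We need a standard change of measure. Fix an algorithm, an interval $I=[q,s]$, the contexts, and the history before $q$. Consider two continuations $\bar P$ and $P$, in which decision $x$ produces a fresh signal with law $\bar Q_x$ and $Q_x$ respectively. Let
$$H_x=\int\Big(\sqrt{dQ_x}-\sqrt{d\bar Q_x}\Big)^2$$
be their squared Hellinger distance. Call $\sum_{u=q}^tH_{x_u}$ the *information* collected by time $t$. Let $\nu$ be the first $t\in I$ at which it reaches $1/8$, and let $\nu=s$ if there is none.

**Lemma 3.** *Every event $E$ determined by $(x_q,\dots,x_\nu)$ satisfies $\bar P(E)\le2P(E)+1/4$.*

**Proof.** Restrict both laws to the transcript $(x_q,\sigma_q,\dots,\sigma_{\nu-1},x_\nu)$. The measure $\sqrt{dQ_x\,d\bar Q_x}$ has mass $1-H_x/2$, and the algorithm's rule is the same under both laws. Therefore $\int\sqrt{dP\,d\bar P}$ is the expectation of $\prod_{q\le t<\nu}(1-H_{x_t}/2)$ when signals are drawn from these measures, normalized. This product is always at least $1-1/16$. So the squared Hellinger distance between $P$ and $\bar P$ is at most $1/8$. The triangle inequality in $L^2$ gives $\sqrt{\bar P(E)}\le\sqrt{P(E)}+\sqrt{1/8}$, and we square. ∎

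**Proof of Theorem 2.** Two points are at distance at least $1$, so $S_{\mathcal A}(1)>0$ and $\rho>0$. Cutting $[T]$ into $\lceil T/\tau\rceil\le2T/\tau$ intervals shows that
$$S_{\mathcal A}(\tau)\ge\frac{\tau}{2T}\,S_{\mathcal A}(T). \tag{4}$$
Thus $S_{\mathcal A}(\tau)\ge\rho\tau/2$. Let $\epsilon=\frac1{20480}\min\{1,(N/(\rho\tau))^{1/(d+1)}\}$. It remains to prove $S_{\mathcal A}(\tau)\ge\epsilon\tau/32$, and by (4) we may assume $\epsilon\ge16\rho$.

Choose $4\epsilon$-separated points $a_0,\dots,a_m$ with $m\ge\max\{1,N(4\epsilon)^{-d}/2\}$. The open balls $B_i$ of radius $2\epsilon$ around them are disjoint. Define $1$-Lipschitz functions with values in $[1/4,1/2]$ by
$$f_0(x)=\tfrac12-(\epsilon-\mathrm{dist}(x,a_0))^+,\qquad f_i(x)=f_0(x)-(2\epsilon-\mathrm{dist}(x,a_i))^+\quad(i\ge1).$$
The loss $\ell_t$ will be one of these functions plus a constant drawn independently in each round. The constant has density $\psi(z)=4\cos^2(2\pi z)$ on $[-1/4,1/4]$. Since $\|(\sqrt\psi)'\|_2^2=4\pi^2$, shifting $\psi$ by $b$ moves it by at most $40b^2$ in squared Hellinger distance. So, when we compare $f_i$ with $f_0$, we have $H_x\le160\epsilon^2\mathbf 1[x\in B_i]$.

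Run $\mathcal A$ against $f_0$ throughout. The point $a_0$ is optimal, and every decision in $B_1\cup\dots\cup B_m$ has regret $\epsilon$. The expected number of such decisions is therefore at most $\rho T/\epsilon$. There are at least $T/(2\tau)$ disjoint intervals of length $\tau$. Hence for one of them, $I$, and some $i\ge1$, the expected number of decisions in $B_i$ during $I$ is at most $2\rho\tau/(m\epsilon)\le\tau/8$. The expected information collected during $I$ is at most
$$\frac{320\rho\tau\epsilon}{m}\le\frac{160\rho\tau(4\epsilon)^{d+1}}N\le\frac1{32}.$$

Let $E$ be the event that, during $I$, the information stays below $1/8$ and at most $\tau/2$ decisions lie in $B_i$. Two applications of Markov's inequality give $\bar P(E)\ge1/2$. Now replace $f_0$ by $f_i$ during $I$. Lemma 3 gives $P(E)\ge1/8$. Under $f_i$ the point $a_i$ is optimal, and every decision outside $B_i$ has regret at least $\epsilon$. The expected regret on $I$ is thus at least $\epsilon\tau/16$. This environment is a mixture of oblivious ones, so the claim follows. ∎

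## 4 Interval Regret With General Feedback

In this section $D$ and $\mathcal W$ are finite. The sets of contexts, losses and signals are arbitrary, and the signal need not reveal the loss. To avoid measurability questions, all distributions are finitely supported, including each $\Phi(\cdot\mid x,\ell)$.

A *profile* is a nondecreasing function $R$ on $[T]$ with $R(\tau)\ge\sqrt\tau$. It is *attainable* if some algorithm guarantees, against every environment, that with probability at least $1-1/T$,
$$r(I,w)\le R(|I|)\quad\text{for all intervals }I\subseteq[T]\text{ and all }w\in\mathcal W.$$

A *model* $M$ is a distribution on $\mathcal L$. It gives each decision $x$ a mean loss $\ell_M(x)$ and a signal law $M_x$. Put
$$\Delta_{M,c}(x)=\ell_M(x)-\min_{w}\ell_M(w(c)),\qquad H_x(M,\bar M)=\sum_\sigma\Big(\sqrt{M_x(\sigma)}-\sqrt{\bar M_x(\sigma)}\Big)^2.$$
We extend functions of $x$ linearly to distributions $p$ on $D$. A profile $R$ is *admissible* if for every context $c$ and model $\bar M$ there is a distribution $p$ such that
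$$\Delta_{M,c}(p)\le R(\tau)\Big(\frac1\tau+H_p(M,\bar M)\Big)\qquad\text{for all models }M\text{ and all }\tau\in[T]. \tag{5}$$

A learner that plays $p$ needs about $1/H_p$ rounds to notice a change from $\bar M$ to $M$. Condition (5) says that it can afford the wait. The essential requirement is that the *same* $p$ serves all lengths $\tau$.

**Theorem 3.** *Let $\Lambda=\ln(2|\mathcal W|T^3)$, and let $R$ be a profile.*

1. *If $R$ is attainable, then $80R$ is admissible.*
2. *If $R$ is admissible, then $10\Lambda R$ is attainable.*

The proof of part 1 uses only environments with independent losses whose law changes at most once, at a time fixed in advance. So a single change is as hard as an arbitrary adaptive environment, up to a factor $O(\Lambda)$. We make no claim of computational efficiency for part 2.

**Proof of part 1.** Fix $c$ and $\bar M$. Let $\bar P$ be the law of the game with constant context $c$ and i.i.d. losses from $\bar M$. Let $p$ be the law of $x_t$ under $\bar P$, averaged over $t\in[T]$. Now fix $M$ and $\tau$. Write $\Delta=\Delta_{M,c}$, and let $w$ attain the minimum in its definition.

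For $q\in[T]$, let $P_q$ be the law of the game in which the model changes to $M$ at round $q$. Let $\nu_q$ be the stopping time of Lemma 3 for the interval $[q,\min\{q+\tau-1,T\}]$. Let $E_q$ be the event that $\sum_{u=q}^t\Delta(x_u)>5R(\tau)$ for some $t\le\nu_q$.

Let $\mathcal H_q$ be the history of decisions and signals before $q$. Let $\delta_q$ be the probability under $P_q$, given $\mathcal H_q$, that the algorithm's guarantee fails. Since $\mathcal H_q$ has the same law under $P_q$ and $\bar P$, we have $\bar{\mathbb E}\,\delta_q\le1/T$.

Under $P_q$, the process $\sum_{u=q}^t\Delta(x_u)-r([q,t],w)$ is a martingale whose increments have conditional variance at most $1$. By Kolmogorov's inequality, it exceeds $4\sqrt\tau$ within $\tau$ steps with conditional probability at most $1/16$. As $R(\tau)\ge\sqrt\tau$, we get $P_q(E_q\mid\mathcal H_q)\le1/16+\delta_q$. Lemma 3 now gives
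$$\bar P(E_q\mid\mathcal H_q)\le3/8+2\delta_q. \tag{6}$$

Under $\bar P$, cut $[T]$ into consecutive segments. A segment that starts at $q$ ends when its sum of $\Delta(x_u)$ first exceeds $5R(\tau)$, or at $\nu_q$, whichever comes first. Let $Y$ be the expected number of segments. Every segment is of at least one of three kinds.

- It starts at some $q$ for which $E_q$ occurs. Whether a segment starts at $q$ is determined by $\mathcal H_q$. So by (6), the expected number of these is at most $3Y/8+2$.
- It collects information at least $1/8$. The expected number of these is at most $8TH_p$.
- It has length $\tau$ or is the last segment. There are at most $T/\tau+1$ of these.

Therefore $5Y/8\le8TH_p+4T/\tau$, and $Y\le13T(1/\tau+H_p)$. On each segment the sum of $\Delta(x_u)$ is at most $5R(\tau)+1\le6R(\tau)$. Hence $T\Delta(p)\le6R(\tau)Y$, which gives (5) for $80R$. ∎

For part 2 we keep a weight for each pair of a strategy and an interval. The next lemma chooses the decision and the weight update together, so that regret against a pair tends to raise its weight.

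**Lemma 4.** *Let $\Theta$ be finite. Let $f_\theta(x,\ell)$, $\theta\in\Theta$, be real functions, extended linearly to distributions in both arguments. Suppose that for every $\bar M$ there is $p$ with $f_\theta(p,M)\le H_p(M,\bar M)/4$ for all $\theta$ and $M$. Let $v$ be a positive distribution on $\Theta$, and let $0<\gamma\le1/2$. Then there are a distribution $p$ on $D$ and positive distributions $v_{x,\sigma}$ on $\Theta$ such that, for all $\theta$ and $\ell$,*
$$f_\theta(p,\ell)+\sum_{x,\sigma}p(x)\,\Phi(\sigma\mid x,\ell)\sqrt{\frac{v(\theta)}{v_{x,\sigma}(\theta)}}\le1+\gamma. \tag{7}$$

**Proof.** Restrict to $v_{x,\sigma}\ge\gamma v$, and use the variables $p$ and $u_{x,\sigma}=p(x)v_{x,\sigma}$. They range over a convex set that is compact in the product topology. The term $p(x)\sqrt{v(\theta)p(x)/u_{x,\sigma}(\theta)}$ is the perspective of a convex function. It is at most $p(x)/\sqrt\gamma$, so it extends continuously by $0$ to $p(x)=0$. The left side of (7) is a finite sum, and hence is convex and continuous.

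By the minimax theorem [7], a family of continuous convex functions on a compact convex set has a point where all are at most $1+\gamma$, provided that each finite convex combination has such a point. It thus suffices to satisfy (7) on average over any given distribution of $(\theta,\ell)$.

Let $\pi$ be the law of $\theta$, let $\bar M$ be the law of $\ell$, and let $M^\theta$ be the law of $\ell$ given $\theta$. Take the $p$ that the hypothesis provides for $\bar M$. Put $\eta_x=\sum_\theta\pi(\theta)H_x(M^\theta,\bar M)$. The first term of (7) averages to at most $\sum_xp(x)\eta_x/4$. Choose
$$v_{x,\sigma}(\theta)=(1-\gamma)\frac{\pi(\theta)M^\theta_x(\sigma)}{\bar M_x(\sigma)}+\gamma v(\theta),$$
and $v_{x,\sigma}=v$ if $\bar M_x(\sigma)=0$. Since $(1-\gamma)^{-1/2}\le1+\gamma$, for each $x$ we have
$$\begin{aligned}\sum_{\theta,\sigma}\pi(\theta)M^\theta_x(\sigma)\sqrt{\frac{v(\theta)}{v_{x,\sigma}(\theta)}}&\le(1+\gamma)\sum_\theta\sqrt{v(\theta)\pi(\theta)}\,\Big(1-\tfrac12H_x(M^\theta,\bar M)\Big)\\&\le(1+\gamma)\sqrt{1-\eta_x/2}\;\le\;1+\gamma-\eta_x/4.\end{aligned}$$
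The second step uses Cauchy–Schwarz and $0\le1-H_x/2\le1$. Averaging over $x\sim p$ and adding the first term completes the proof. ∎

**Proof of part 2.** Let $\Theta$ be the set of pairs $(w,I)$, so $|\Theta|\le|\mathcal W|T^2$. Let $v_1$ be uniform on $\Theta$, and let $\gamma=1/(2T)$. In round $t$ define
$$f_{t,(w,I)}(x,\ell)=\frac{\mathbf 1[t\in I]}{4R(|I|)}\Big(\ell(x)-\ell(w(c_t))-\frac{R(|I|)}{|I|}\Big).$$
By (5), these functions satisfy the hypothesis of Lemma 4. Apply the lemma with $v=v_t$, draw $x_t$ from the resulting distribution $p_t$, and set $v_{t+1}=v_{x_t,\sigma_t}$.

By (7) and $1+a\le e^a$, for each $\theta$ the process
$$Z_t=\exp\Big(\sum_{u\le t}\big(f_{u,\theta}(p_u,\ell_u)-\gamma\big)\Big)\sqrt{\frac{v_1(\theta)}{v_{t+1}(\theta)}}$$
is a supermartingale with $Z_0=1$. By Markov's inequality and a union bound, with probability at least $1-1/(2T)$ we have $Z_T\le e^\Lambda$ for all $\theta$. Since $v_{T+1}(\theta)\le1$, this implies
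$$\sum_tf_{t,\theta}(p_t,\ell_t)\le\tfrac12+\tfrac12\ln|\Theta|+\Lambda\le2\Lambda.$$
That is, $\sum_{t\in I}(\ell_t(p_t)-\ell_t(w(c_t)))\le(1+8\Lambda)R(|I|)$ for all $w$ and $I$.

By the Azuma–Hoeffding inequality, with probability at least $1-1/(2T)$ every interval satisfies $\sum_{t\in I}(\ell_t(x_t)-\ell_t(p_t))\le\sqrt{|I|\Lambda/2}\le\Lambda R(|I|)$. Adding the two bounds proves the claim. ∎

A profile has $T$ values, so one might expect many incomparable optimal profiles. With bandit feedback only one number matters.

**Theorem 4.** *Suppose that the feedback is bandit and that $\{w(c):w\in\mathcal W\}=D$ for every $c$. Fix $\rho>0$, and suppose that the set $\mathfrak A$ of algorithms with $\rho/2\le S_{\mathcal A}(T)/T\le\rho$ is nonempty. Let*
$$S^*(\tau)=\sqrt\tau+\inf_{\mathcal A\in\mathfrak A}S_{\mathcal A}(\tau).$$
*Then $6000K\Lambda S^*$ is attainable.*

The infimum may use a different algorithm for each $\tau$, and these algorithms are judged only in expectation against oblivious environments. One algorithm matches them all, with high probability and against adaptive environments.

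**Proof.** By Theorem 3 it suffices to show that $600KS^*$ is admissible. For each $k<K$ choose $\mathcal A_k\in\mathfrak A$ with $S_{\mathcal A_k}(2^k)\le S^*(2^k)$. Fix $c$ and $\bar M$. Let $p^k$ be the time-averaged law of the decisions of $\mathcal A_k$ under context $c$ and i.i.d. losses from $\bar M$. Let $p=\frac1K\sum_kp^k$. Then $\Delta_{\bar M,c}(p)\le\rho$.

Fix $M$, and put $\xi=\min_x\ell_{\bar M}(x)-\min_x\ell_M(x)$. By the assumption on $\mathcal W$, all gaps $\Delta$ are nonnegative. With bandit feedback, $|\ell_M(x)-\ell_{\bar M}(x)|$ is at most the total variation distance between $M_x$ and $\bar M_x$, which is at most $\sqrt{H_x}$. Hence
$$\big|\Delta_{M,c}(x)-\Delta_{\bar M,c}(x)-\xi\big|\le\sqrt{H_x}. \tag{8}$$
We claim that for every $k$,
$$\xi\le9S^*(2^k)\big(2^{-k}+64H_{p^k}\big). \tag{9}$$

This is clear if $H_{p^k}>1/32$, since $\xi\le1$. Otherwise let $n=\min\{2^k,\lfloor1/(32H_{p^k})\rfloor\}$, so that $1/n\le2^{-k}+64H_{p^k}$. Under $\bar M$ there is an interval of length $n$ on which $\mathcal A_k$ collects expected information at most $2nH_{p^k}\le1/16$. The information there stays below $1/8$ with probability at least $1/2$.

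Change the model to $M$ on this interval. By Lemma 3, the same event now has probability at least $1/8$. On it, (8) and Cauchy–Schwarz give $\sum_t\Delta_{M,c}(x_t)\ge n\xi-\sqrt n$. Thus $n\xi\le8S^*(2^k)+\sqrt n\le9S^*(2^k)$, which proves (9).

Given $\tau$, take $k$ with $2^k\le\tau<2^{k+1}$. By (8), $\Delta_{M,c}(p)\le\rho+\sqrt{H_p}+\xi$. The argument for (4) gives $\rho\le4S^*(\tau)/\tau$. Also $\sqrt{H_p}\le\sqrt\tau\,(1/\tau+H_p)$ and $H_{p^k}\le KH_p$. Together with (9), these give
$$\Delta_{M,c}(p)\le S^*(\tau)\big(23/\tau+577KH_p\big).\qquad∎$$

## A Proof of Theorem 1

### A.1 The Master and the Ladders

**Proof of Lemma 1.** We always have $p_t(k)\ge\rho^2$, so $-\rho z_t(k)\le1$. Apply to (2) the inequalities $e^a\le1+a+a^2$ for $a\le1$, $\ln(1+a)\le a$, and $\ln(1-K\rho^2)\ge-2K\rho^2$. This gives
$$\ln\frac{p_{t+1}(k)}{p_t(k)}\ge-2K\rho^2-\rho z_t(k)+\rho\sum_{k'}p_t(k')z_t(k')-\rho^2\sum_{k'}p_t(k')z_t(k')^2.$$

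Condition on the past and on $(c_t,\ell_t)$. The mean of $z_t(k)$ is $L_t(k)-\rho/p_t(k)$. The first sum equals $y_t-K\rho$. The second sum is at most $y_t^2/p_t(k_t)+\sum_{k'}\rho^2/p_t(k')$, whose mean is at most $2K$. Hence
$$\mathbb E\ln\frac{p_{t+1}(k)}{p_t(k)}\ge\rho\,\mathbb E\Big[\ell_t(x_t)-L_t(k)+\frac\rho{p_t(k)}\Big]-5K\rho^2.$$
Sum over $t\in I$. The left side telescopes to at most $2\ln(1/\rho)$. Dividing by $\rho$ proves the lemma. ∎

**Proof of Lemma 2.** A round with $j_t(k)=0$ contributes at most $1=2^{-0}$. Fix a level $j\in\{1,\dots,h_k\}$. Let $U=\{t\in J:j_t(k)=j\}$, and let $V\subseteq U$ be the set of rounds in which the copy at level $j$ of scale $k$ is trained.

Condition on the past and on $(c_t,\ell_t)$. This determines whether $t\in U$. A round of $U$ belongs to $V$ with probability $p_t(k)\cdot\lambda_j/p_t(k)=\lambda_j$, and this is decided before $x_t$ is drawn. Therefore $\mathbb E|V|=\lambda_j\mathbb E|U|$, and
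$$\mathbb E\sum_{t\in V}\big(\ell_t(x_t)-\ell_t(w(c_t))\big)=\lambda_j\,\mathbb E\sum_{t\in U}\big(L_t(k)-\ell_t(w(c_t))\big). \tag{10}$$

The restarts of the copy split $V$ into runs. Condition on everything up to the restart that opens a run. The run is then a game of at most $n_j$ rounds between $\mathcal B_{n_j}$ and the following environment.

This environment simulates the true environment and the rest of LADDER. That includes decisions drawn from the copy in non-training rounds, which it can simulate because it knows the copy's history. When a training round of the copy comes up, it commits to $(c_t,\ell_t)$ and lets $\mathcal B_{n_j}$ draw $x_t$. It ends the game after $n_j$ such rounds, or when $J$ ends.

By (1), the conditional expected regret of the run against $w$ is at most $Cn_j^\alpha\le2^{-j}n_j$. At most $1+|V|/n_j$ runs are opened during $J$. So the left side of (10) is at most $2^{-j}n_j+2^{-j}\lambda_j\mathbb E|U|$. Dividing by $\lambda_j=\rho2^{j-1}$ gives
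$$\mathbb E\sum_{t\in U}\big(L_t(k)-\ell_t(w(c_t))\big)\le2^{-j}\,\mathbb E|U|+\frac2\rho\,4^{-j}n_j.$$
Summing over the levels proves the lemma. ∎

### A.2 From Windows to All Intervals

Let $J\subseteq[T]$ be a window of length $\tau=2^k$, and write $\varphi=\varphi_\rho(\tau)$. We first show that
$$R_{\rm LADDER}(J)\le6KF_\rho(\tau). \tag{11}$$
This is trivial if $\varphi=1$, so assume $\varphi<1$. Lemmas 1 and 2, together with (3), give
$$R_{\rm LADDER}(J)\le5K\rho\tau+\frac{2\ln(1/\rho)}\rho+2^{-h_k}\tau+\frac2\rho\sum_{j=1}^{h_k}4^{-j}n_j.$$

Since $C\ge1$ and $-1\le1-1/\alpha<0$, the assumption $\varphi<1$ implies $\rho\tau>1$ and $\varphi\ge1/(\rho\tau)$. It follows that $h_k\le K-1$, and that the second term is at most $2K\varphi\tau$. The third term is at most $2\varphi\tau$.

For $1\le j\le h_k$ we have $2^{-j}\ge\varphi$. Also $2-\frac1{1-\alpha}\le0$. Therefore
$$4^{-j}n_j\le2C^{\frac1{1-\alpha}}(2^{-j})^{2-\frac1{1-\alpha}}\le2C^{\frac1{1-\alpha}}\varphi^{2-\frac1{1-\alpha}}=2\varphi\rho\tau,$$
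where the equality uses $\varphi=C^{1/\alpha}(\rho\tau)^{1-1/\alpha}$. The fourth term is thus at most $4(K-1)\varphi\tau$, and (11) follows.

Now let $I\subseteq[T]$ be any interval. The maximal windows contained in $I$ partition it, and there are at most two of each length. The function $F_\rho$ is nondecreasing, because $2-1/\alpha\ge0$. Summing (11) over these at most $2K$ windows proves part 1.

For part 2, if $CT^{\alpha-1}>1$ then the stated bound exceeds $|I|$. Otherwise $\rho=CT^{\alpha-1}$, and for every $\tau\le T$ both $\rho$ and $\varphi_\rho(\tau)$ are at most $CT^{\alpha-1}(\tau/T)^{1-1/\alpha}$. Part 2 then follows from part 1. Part 3 follows from Algorithm 1 and $h_k\le K-1$. ∎
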